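# How Small Can a Latent Action Space Be? Imitation Learning and Ruzsa–Szemerédi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent action space is meant to simplify imitation learning. It is fixed before the task is known, and the downstream learner then chooses among a few latent actions instead of many raw ones. TRAIL (Yang, Levine and Nachum, 2021) guarantees this when the transitions factor through a small action representation. We ask how small the latent space can be without that assumption, keeping TRAIL's error measure and its $\chi^2$ coverage condition. We prove that every deterministic MDP with $N$ states has a decoder, with $o(N)$ latent actions per state on average, through which every covered expert can be imitated to any fixed accuracy. The bound is uniform in the horizon, and it fails once the coverage constant may grow as $N^{o(1)}$. At a fixed horizon, the optimal size is bounded above and below by the density of Ruzsa–Szemerédi graphs. We also locate the exact error at which the required size jumps from one to unbounded. Finally, TRAIL's method of relabelling expert actions cannot attain these bounds: it needs $\Omega(N)$ latent actions or dimensions in an MDP where a constant number suffices.

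## 1 Introduction

Expert demonstrations are scarce, while task-agnostic transitions are often plentiful. Yang et al. (2021) use such transitions to pretrain an action encoder $\phi:S\times A\to Z$, a latent transition model and a decoder. They then clone the expert's relabelled actions $\phi(s,a)$. Their Theorem 1 bounds the error in state visitation for all experts at once, in terms of the $\chi^2$ divergence between expert and offline states. Their Theorem 2 has a statistical term governed by $|Z||S|$, so its benefit depends on how small $Z$ can be.

These results certify a small $Z$ only when many actions have nearly the same effect. Suppose the dynamics are deterministic and different actions have different successors. TRAIL's transition loss is then at least the conditional entropy of a uniform action given the state and its label, which is at least $\log(|A|/|Z|)$. No real compression can be certified.

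Matching state visitation, however, does not require reproducing each transition. If the expert moves from $u$ to $v$ and from $u'$ to $v'$ equally often, the learner may move from $u$ to $v'$ and from $u'$ to $v$. We study how much compression this freedom allows. Write $N=|S|$, and let $C$ bound $1+\chi^2$. Our contributions are the following.

1. For fixed $C$ and accuracy, every deterministic MDP can be compressed to $o(N)$ latent actions per state, uniformly in the discount factor (Theorem 1).
2. At a fixed discount, the optimal size lies between two values of the Ruzsa–Szemerédi function. In particular, $\Omega(N)$ latent actions can be necessary when $C=N^{o(1)}$ (Theorem 2).
3. For every integer $C\ge3$, one latent action always achieves error $1-1/C$. Any smaller error can require a constant fraction of $N^{\Omega(1/\log\log N)}$ actions (Theorem 3).
4. Both variants of TRAIL's relabelling need size $\Omega(N)$ in an MDP that has a decoder of constant size (Theorem 4).

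## 2 Related Work

The statistical theory of imitation mostly keeps the action space fixed, whether it uses demonstrations alone (Rajaraman et al., 2020; Foster et al., 2024) or adds suboptimal transitions (Chang et al., 2021). Cao and Xie (2026) analyze the error caused by quantizing actions, and Fraschini et al. (2026) learn low-dimensional policy families by matching occupancies. We know of no earlier bounds on the smallest action space that serves all covered experts in an unstructured MDP.

The closest results come from graph sparsification. Goel, Kapralov and Khanna (2012) introduced *matching covers*, which approximately preserve the largest matching between any two vertex sets, and tied their size to Ruzsa–Szemerédi graphs. Assadi et al. (2023) construct them efficiently. This is the one-step version of our problem. Lemma 7 is a weighted form of the theorem of Goel et al., with essentially their proof, and Theorem 2 carries their equivalence over to MDPs. Directed spectral sparsifiers (Cohen et al., 2017) are different: they preserve one Markov chain rather than a family of policies.

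Theorem 1 does not follow by applying a matching cover at every step. The one-step errors add up over the horizon, and covers with error $N^{-o(1)}$ can need $\Omega(N^2)$ edges (Alon et al., 2012). Our proof instead uses value functions to extract an *ordered* Ruzsa–Szemerédi graph, a notion due to Behnezhad and Ghafari (2024). It also uses the distance preservers of Bollobás, Coppersmith and Elkin (2005). The construction in Theorem 3 adapts the inner-product construction of Fischer et al. (2002).

## 3 Preliminaries

**Markov decision process.** We consider finite reward-free MDPs with $N$ states, initial distribution $\mu$ and discount $\gamma\in(0,1)$. Put $h=1-\gamma$. A policy $\pi$ has state visitation $d^\pi(s)=h\sum_{t\ge0}\gamma^t\Pr[s_t=s]$. An MDP is *deterministic* if each state and action have a single successor. Policies and $\mu$ may still be random.

**Learning goal.** As in TRAIL, the error is $\mathrm{Diff}(\pi,\pi_*)=\frac12\|d^\pi-d^{\pi_*}\|_1$. Let $\nu$ be the offline state distribution. For $C\ge1$, an expert $\pi_*$ is *$C$-covered* if
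$$1+D_{\chi^2}(d^{\pi_*}\|\nu)=\sum_s \frac{d^{\pi_*}(s)^2}{\nu(s)}\le C .$$

**Latent action spaces.** A *decoder* consists of nonempty finite sets $Z_s$ and action distributions $\pi_\alpha(\cdot|s,z)$ for $z\in Z_s$. Its *size* is $k=\frac1N\sum_s|Z_s|$, so $Nk$ plays the role of TRAIL's $|Z||S|$.

For $\epsilon\in(0,1)$, a decoder is *$(C,\epsilon)$-sufficient* if every $C$-covered expert has a latent policy $\pi_Z$ with $\mathrm{Diff}(\pi_\alpha\circ\pi_Z,\pi_*)\le\epsilon$. The decoder may depend on the MDP and on $\nu$, but not on the expert.

Let $\kappa(N,C,\epsilon,\gamma)$ be the worst case of the smallest sufficient size, over all $\nu$ and all deterministic MDPs with $N$ states and discount $\gamma$. Keeping one action per successor shows that $\kappa\le N$.

**Induced matchings.** A matching is *induced* in a graph if no other edge joins two of its vertices. Consider bipartite graphs with $n$ vertices per side whose edges are partitioned into matchings $M_1,\dots,M_t$, each with at least $\beta n$ edges. Let $\mathrm{RS}(n,\beta)$ be the largest $t$ when every $M_j$ is induced. Let $\mathrm{ORS}(n,\beta)$ be the largest $t$ when $M_j$ need only be induced in $M_1\cup\dots\cup M_j$. We use two published results.

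- **(F1)** For fixed $\beta>0$, $\mathrm{RS}(n,\beta)\le\mathrm{ORS}(n,\beta)=o(n)$ (Ruzsa and Szemerédi, 1978; Behnezhad and Ghafari, 2024, Theorem 2).
- **(F2)** There are $n$-vertex graphs with $\binom n2-o(n^2)$ edges that split into induced matchings of size $n^{1-o(1)}$ (Alon et al., 2012). Cutting these matchings to equal size keeps at least half the edges. The bipartite double cover then gives $\beta\,\mathrm{RS}(n,\beta)\ge n/3$ with $\beta=n^{-o(1)}$, for infinitely many $n$.

## 4 Near-Optimal Imitation with Few Latent Actions

We first show that compression is always possible in deterministic MDPs (Theorem 1). We then establish its limits (Theorems 2 and 3) and compare it with relabelling (Theorem 4). Proofs are in the appendix.

### 4.1 Compression without a Factored Transition Model

**Theorem 1.** *For every fixed $C\ge1$ and $\epsilon\in(0,1)$,*
$$\sup_{\gamma\in(0,1)}\kappa(N,C,\epsilon,\gamma)=o(N)\qquad\text{as }N\to\infty .$$
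*The decoder simply keeps a subset of the actions at each state.*

The difficulty is the supremum over $\gamma$. An action used once in $1/h$ steps can determine the rest of the trajectory, and coverage says almost nothing about such rare events. The proof has two stages. The first finds a small set of actions such that each expert can be imitated while leaving the set only rarely. The second removes the remaining exceptions by detours that rejoin the original route exactly, so their errors do not compound.

**Determinism is needed.** Let $\mu=\nu$ be uniform. Take $e^{\Omega(N)}$ subsets of $S$ of size $N/2$ whose pairwise intersections have size at most $3N/8$; random subsets have this property. Let action $U$ lead to a uniform element of $U$. The expert that always plays $U$ is $2$-covered. Unless some latent action puts probability above $1/2$ on $U$, each step of the learner lands in $U$ with probability at most $7/8$, and its error is at least $\gamma/8$. Smaller error therefore requires size $e^{\Omega(N)}$.

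**Sample complexity.** A sufficient decoder can be used without an encoder when the dynamics and $\mu$ are known. Given $n_*$ independent expert states with empirical distribution $\hat d$, choose the latent policy whose visitation is closest to $\hat d$. By the triangle inequality, its error is at most $\epsilon+\|\hat d-d^{\pi_*}\|_1$. The expectation is at most $\epsilon+\sqrt{N/n_*}$.

### 4.2 The Optimal Size

**Theorem 2.** *For all parameters,*
$$\kappa(N,C,\epsilon,\gamma)\le 14\,\mathrm{RS}\!\left(2N,\frac{\epsilon^2(1-\gamma)^2}{144\,C}\right).\tag{1}$$
*If $\epsilon\le\gamma^2/4$, then*
$$\kappa(2n+1,C,\epsilon,\gamma)\ge\frac{\gamma}{6C}\,\mathrm{RS}\!\left(n,\frac1C\right).\tag{2}$$

Thus, for any exponent $c$, the bound $\kappa=O(N^c)$ holds for all fixed $C,\epsilon,\gamma$ if and only if $\mathrm{RS}(n,\beta)=O(n^c)$ holds for all fixed $\beta$. By (2), Theorem 1 implies the Ruzsa–Szemerédi theorem, so any proof of it must be at least that strong.

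Combining (2) with (F2) gives, for infinitely many $N$,
$$\kappa\big(N,\;N^{o(1)},\;\gamma^2/4,\;\gamma\big)\ge\gamma N/54 .$$
TRAIL's constants are polynomial in the coverage and the horizon. No guarantee of that kind can save a power of $N$: every bound of the form $\mathrm{poly}(C,1/\epsilon,1/h)\cdot N^{1-c}$ with $c>0$ is false.

The next result identifies the error at which the size begins to grow.

**Theorem 3.** *Let $C\ge3$ be an integer.*

*(a) Every MDP, deterministic or not, has a $(C,1-1/C)$-sufficient decoder of size $1$, for every $\nu$.*

*(b) For every $\epsilon<1-1/C$ there are $c>0$ and $\gamma_0<1$ such that the following holds for all $\gamma\ge\gamma_0$ and infinitely many $N$. There is a deterministic MDP with $|A|\ge N^{c/\log\log N}$ in which every $(C,\epsilon)$-sufficient decoder has size at least $c|A|$. Here $\nu$ is the visitation of the uniformly random policy.*

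In these MDPs, a decoder of size $o(|A|)$ cannot improve by any fixed margin on the guarantee available with no choice of action at all.

### 4.3 The Cost of Relabelling Actions

A *relabelling scheme* consists of encoders $\phi(s,\cdot):A\to\mathbb R^{k_s}$ and arbitrary maps $\Psi_s:\mathbb R^{k_s}\to\Delta(A)$, all fixed during pretraining. Its size is $\frac1N\sum_sk_s$. Given an expert, it outputs the policy
$$s\mapsto\Psi_s\big(\mathbb E_{a\sim\pi_*(s)}\phi(s,a)\big).$$
With one-hot $\phi$, this includes the tabular latent cloning of TRAIL's Theorem 1 with unlimited demonstrations. With general $\phi$, it includes the least-squares latent policy of TRAIL's Theorem 3. It does not include fine-tuning the decoder on expert data.

**Theorem 4.** *Let $A=S$, let action $a$ lead to state $a$, and let $\mu=\nu$ be uniform. This MDP has a $(C,\epsilon)$-sufficient decoder whose size is bounded in terms of $C,\epsilon,\gamma$ alone. For large $N$, every relabelling scheme of size at most $N/10^4$ has error at least $\gamma/3$ on some $8$-covered expert.*

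No change of pretraining objective can therefore give TRAIL's pipeline the guarantee of Theorem 1. The latent policy at one state must be allowed to depend on what the expert does at other states.

## 5 Conclusion

Coverage alone makes the actions of a deterministic MDP compressible at every horizon, and Ruzsa–Szemerédi graphs limit how far the compression goes. Our upper bounds are existence results: they assume that the dynamics, $\mu$ and $\nu$ are known, and they control the average number of latent actions per state. The saving in Theorem 1 grows very slowly. For constant $C$ we do not obtain an explicit optimal exponent, and by Theorem 2 finding one amounts to solving the corresponding problem for induced matchings. Whether (1) holds with a density independent of $\gamma$ remains open.

# Appendix

## A Proofs for Supporting Lemmas

A deterministic MDP defines a digraph $(S,E)$ of possible transitions, with loops allowed. Call $F\subseteq E$ *total* if every state has an outgoing edge in $F$. A total $F$ defines a decoder of size $|F|/N$, whose latent policies are the Markov kernels supported on $F$. We write $\mathrm{dist}_F$ for directed distance along $F$.

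For $q:S\times S\to\mathbb R_{\ge0}$, let $q^+(u)=\sum_vq(u,v)$ and $q^-(v)=\sum_uq(u,v)$, and let $|q|$ be the total mass. A policy has *edge distribution* $x^\pi(u,v)=d^\pi(u)\Pr_\pi[v|u]$. As is standard, the edge distributions are exactly the $x\ge0$ on $E$ with $x^+=h\mu+\gamma x^-$. Hence the flow $q=\gamma x^\pi$ satisfies
$$q^+=\gamma d^\pi,\qquad q^-\le d^\pi,\qquad q^+-q^-=h(\mu-d^\pi).\tag{3}$$
If $d$ is the visitation of a $C$-covered expert, Markov's inequality gives
$$d(\{s:d(s)>K\nu(s)\})\le C/K.\tag{4}$$

The first lemma turns approximate flows into policies. Only violations of flow conservation are amplified by the horizon.

**Lemma 5.** *Let $d=d^\pi$, let $F$ be total, and let $q\ge0$ be supported on $F$. Suppose*
$$\|q^+-\gamma d\|_1\le\delta_1,\qquad\|q^+-q^--h(\mu-d)\|_1\le h\delta_2 .$$
*Then some policy $\pi'$ supported on $F$ has $\mathrm{Diff}(\pi',\pi)\le\delta_1+\delta_2/2$.*

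*Proof.* Let $\pi'$ have kernel $P(u,v)=q(u,v)/q^+(u)$, using any outgoing edge of $F$ where $q^+(u)=0$. Then $q^+P=q^-$. The row vector $y=q^++hd$ satisfies
$$y(I-\gamma P)=(q^+-q^-)+hd+h(q^+-\gamma d)P=h(\mu+e),$$
where $\|e\|_1\le\delta_1+\delta_2$. The matrix $h(I-\gamma P)^{-1}$ is stochastic and maps $\mu$ to $d^{\pi'}$. So $\|y-d^{\pi'}\|_1\le\delta_1+\delta_2$. Also $\|y-d\|_1\le\delta_1$, and the claim follows. ∎

To pass from flows to matchings, fix distributions $\rho,\rho'$ on $S$. Give each state $u$ some number $n(u)>N\rho(u)$ of left copies and $n'(u)>N\rho'(u)$ of right copies, with $2N$ copies on each side in total. An edge joining a left copy of $u$ to a right copy of $v$ *lies over* $(u,v)$. Call $m\ge0$ *admissible* if $m^+\le\rho$ and $m^-\le\rho'$.

**Lemma 6.** *For admissible $m$, there is a random matching of the copies whose expected number of edges over each $(u,v)$ is $Nm(u,v)$.*

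*Proof.* Give each edge over $(u,v)$ weight $Nm(u,v)/(n(u)n'(v))$. The weights at any copy sum to at most $1$. A fractional matching in a bipartite graph is a convex combination of matchings. ∎

**Lemma 7** (after Goel et al., 2012). *Let $R\subseteq S\times S$ and $\beta\in(0,1]$. There is $R'\subseteq R$ with $|R'|\le13N\,\mathrm{RS}(2N,\beta/4)$ such that, for every admissible $m$ on $R$, some $m'\ge0$ on $R'$ satisfies*
$$m'^+\le m^+,\qquad m'^-\le m^-,\qquad |m'|\ge|m|-\beta .$$
*If $R=S\times S$ and $\rho,\rho'$ are uniform, then also $|R'|\le3N/\beta^2$.*

*Proof.* Call a rectangle $U\times W$ *heavy* if $R\cap(U\times W)$ supports an admissible function of mass at least $\beta$. We first show that any $R'$ meeting every heavy rectangle works. By max-flow min-cut, the largest possible $|m'|$ equals $m^+(S\setminus U)+m^-(S\setminus W)$ for some rectangle $U\times W$ disjoint from $R'$. That rectangle is not heavy, so this value is at least $|m|-m(U\times W)\ge|m|-\beta$.

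If no rectangle is heavy, take $R'=\emptyset$. Otherwise define
$$p=\min_\xi\max_{e\in R}\Pr_{U\times W\sim\xi}[e\in U\times W]>0,$$
where $\xi$ ranges over distributions on heavy rectangles. In any nonempty family of heavy rectangles, some $e\in R$ meets at least a $p$ fraction. There are at most $4^N$ rectangles, so greedy selection gives $|R'|\le\lceil N\ln4/p\rceil$.

Now draw $r=\lfloor1/(4p)\rfloor+1$ rectangles independently from the minimizing $\xi$. By Lemma 6, we may fix in advance, for each heavy rectangle, a matching of at least $\beta N$ edges lying over its intersection with $R$. From each of the $r$ matchings, delete the edges that lie over one of the other drawn rectangles.

Each edge is deleted with probability at most $(r-1)p\le1/4$. So each matching keeps at least half its edges with probability at least $1/2$, and in some outcome at least $r/2$ matchings do. The surviving matchings are disjoint and induced in their union. Hence $\mathrm{RS}(2N,\beta/4)\ge r/2>1/(8p)$, which gives the first bound.

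In the uniform case, heavy rectangles have $|U|,|W|\ge\beta N$. Averaging over $e\in S\times S$ gives $p\ge\beta^2$, and the second bound follows. ∎

The next lemma is the main step. It makes the use of discarded edges rare, with no dependence on the horizon.

**Lemma 8.** *Fix $C\ge1$, $\lambda\ge1$ and $\eta\in(0,1)$. Every deterministic MDP with $\gamma\ge1/2$ has a total $F$ with $|F|=o(N^2)$ such that, for every $C$-covered $\pi_*$, some policy $\pi$ satisfies*
$$\mathrm{Diff}(\pi,\pi_*)+\lambda\,x^\pi(E\setminus F)\le\eta.\tag{5}$$
*The $o(N^2)$ bound depends only on $C,\lambda,\eta$.*

*Proof.* **Construction.** Let $F_0$ contain one outgoing edge per state. If $F_{j-1}$ fails, take a covered expert $\pi_j$ for which (5) cannot be met, and let $d_j$ be its visitation. Failure depends only on $d_j$. The edge distributions with visitation $d_j$ form a polytope defined by nonnegativity and $2N$ equations. Choosing a vertex, we may assume that $x_j=x^{\pi_j}$ has at most $2N$ nonzero entries.

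Set $F_j=F_{j-1}\cup\mathrm{supp}\,x_j$. This adds an edge, since otherwise $\pi=\pi_j$ would satisfy (5). The process stops after some number $T$ of rounds, with $|F|\le N+2NT$. We show that $T=o(N)$.

**Value functions.** We have $\mathrm{Diff}(\pi,\pi_j)=\max_{f\in[0,1]^S}\langle f,d_j-d^\pi\rangle$. By the minimax theorem, a single $f_j\in[0,1]^S$ satisfies
$$\langle f_j,d_j-d^\pi\rangle+\lambda x^\pi(E\setminus F_{j-1})>\eta\quad\text{for all }\pi.$$
Let $V_j$ be the optimal value function for the reward $f_j(u)-\lambda\mathbf 1[(u,v)\notin F_{j-1}]$. Since $F_{j-1}$ is total, $0\le hV_j\le1$. For all pairs of states, define
$$g_j(u,v)=f_j(u)+\gamma V_j(v)-V_j(u).$$
The Bellman equation gives $g_j\le0$ on $F_{j-1}$ and $g_j\le\lambda$ on $E$. For any policy,
$$\langle x^\pi,g_j\rangle=\langle f_j,d^\pi\rangle-h\langle\mu,V_j\rangle .$$
For $\pi=\pi_j$ the right side exceeds $\eta$. Therefore
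$$x_j(\{g_j\ge\eta/2\})\ge\eta/(2\lambda).\tag{6}$$
For every $\pi$ it is at least $-1$, which gives $\langle x^\pi,|g_j|\rangle\le2\lambda+1$. Since $V_j(v)-V_j(u)=g_j(u,v)-f_j(u)+hV_j(v)$, we obtain
$$\sum_{u,v}x_i(u,v)\,|V_j(v)-V_j(u)|\le2\lambda+2\le4\lambda\quad\text{for all }i,j.\tag{7}$$
Thus $V_j$ changes little along a typical edge of any expert, even though its range may be as large as $1/h$.

**Matchings.** Put $K=16C\lambda/\eta$. Let $m_j$ be the restriction of $\gamma x_j/K$ to edges that have $g_j\ge\eta/2$ and both endpoints in $\{d_j\le K\nu\}$. By (3), it is admissible for $\rho=\rho'=\nu$. By (3), (4) and (6),
$$|m_j|\ge\frac1K\left(\frac\eta{4\lambda}-\frac{2C}K\right)=\frac{\eta}{8\lambda K}=:\sigma .$$
With the whole sequence fixed, draw a matching $M_j$ from each $m_j$ by Lemma 6. Extend $f_j,V_j,g_j$ to copies of states. Then $\mathbb E|M_j|\ge\sigma N$, and (7) gives
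$$\mathbb E\sum_{(u,v)\in M_i}|V_j(v)-V_j(u)|\le4\lambda N/K\le N.\tag{8}$$
The matchings are disjoint, because $M_j$ lies over $F_j\setminus F_{j-1}$. Let $\Gamma$ be their union.

**Restricting the range of the values.** Consider triples $(u,w,j)$ such that $(u,w)\in\Gamma$ and the left vertex $u$ is matched by $M_j$. There are $\sum_u\deg(u)^2\ge|\Gamma|^2/(2N)$ of them. By Jensen's inequality, their expected number is at least $\sigma^2T^2N/2$.

Put $L=4/\sigma^2$, and call a triple *good* if $|V_j(u)-V_j(w)|\le L$. By (8), the expected number of other triples is at most $T^2N/L=\sigma^2T^2N/4$. Fix an outcome with at least $\sigma^2T^2N/4$ good triples. Some right vertex $w$ lies in at least $\sigma^2T^2/8$ of them. Each $j$ contributes at most $\deg(w)\le T$ of these. So at least $\sigma^2T/16$ indices $j$ contribute at least $\sigma^2T/16$ each.

For such a $j$, put $\theta_j=V_j-f_j$. On the contributing vertices $u$, the values $\theta_j(u)$ lie in an interval of length $2L+1$. Cover it by $J=\lfloor(4L+2)/\eta\rfloor+1$ half-open intervals of length $\eta/2$. One of them yields a submatching $M_j'\subseteq M_j$ of size at least $\sigma^2T/(16J)$ on whose left vertices $\theta_j$ varies by less than $\eta/2$. For $(u,v),(u',v')\in M_j'$,
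$$g_j(u,v')=g_j(u',v')+\theta_j(u')-\theta_j(u)>0 .$$
So $(u,v')$ does not lie over $F_{j-1}$, and it belongs to no earlier matching. Each $M_j'$ is therefore induced in its union with the earlier ones.

If $T\ge cN$ for a constant $c>0$, we conclude that
$$\mathrm{ORS}\big(2N,\;c\sigma^2/(32J)\big)\ge c\sigma^2N/16 .$$
The constants $\sigma$ and $J$ depend only on $C,\lambda,\eta$. By (F1), this is impossible for large $N$. ∎

We next provide exact detours. Case (i) is the distance preserver of Bollobás et al. (2005), whose argument we include.

**Lemma 9.** *Let $F\subseteq E$ and let $D\ge1$ be an integer. There is $F'$ with $F\subseteq F'\subseteq E$ and $|F'\setminus F|\le3N^2/D$ such that the following holds. Let $Q$ be a walk from $u$ to $v$ with $|Q|$ edges, and suppose that either*

*(i) $\mathrm{dist}_E(u,v)\ge D$, or*

*(ii) $Q$ begins or ends with a simple path of $D^2$ edges of $F$.*

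*Then $\mathrm{dist}_{F'}(u,v)\le|Q|+2D^2$.*

*Proof.* Start with $F'=F$. Call an ordered pair *exact* if its distances in $F'$ and $E$ agree. While some pair at finite $E$-distance at least $D$ is not exact, choose a shortest path for it with the fewest edges outside $F'$, say $r$, and add those edges.

The $r$ edges split the path's vertices into $r+1$ nonempty groups. So at least $Dr/2$ pairs of vertices, taken in path order, lie in different groups. None of these pairs was exact, since otherwise substitution would give a shortest path with fewer new edges. All are exact afterwards. This phase therefore adds at most $2N^2/D$ edges, and it settles (i).

Now suppose that a walk $Q$ violates the conclusion and begins with a simple $F$-path $X$ of $D^2$ edges, ending at $w$. By the first phase, $\mathrm{dist}_E(w,v)<D$. Moreover, every vertex $y$ of $X$ has $\mathrm{dist}_{F'}(y,v)>2D^2$. Add a shortest path from $w$ to $v$. This costs fewer than $D$ edges and brings more than $D^2$ new ordered pairs within distance $D^2+D\le2D^2$.

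Walks that end with such a path are handled symmetrically. There are at most $N^2/D^2$ repairs of the two kinds, and they add at most $N^2/D$ edges. ∎

The last lemma gives both lower bounds on decoders, including stochastic ones.

**Lemma 10.** *For $j=1,\dots,t$, let $\pi_j$ be an expert whose visitation satisfies $d_j\le B/N$ on a set $U_j$. For $s\in U_j$, let $a_j(s)$ be an action, with different $j$ giving different actions at the same state. Suppose that for every policy $\pi$ and every $j$,*
$$\sum_{s\in U_j}d^\pi(s)\big(1-\pi(a_j(s)|s)\big)\le\tau .$$
*Then for every decoder of size $k$ there is a $j$ such that every $\pi=\pi_\alpha\circ\pi_Z$ has*
$$\mathrm{Diff}(\pi,\pi_j)\ge d_j(U_j)-\tau-Bk/t .$$

*Proof.* Let $w_j(s)=\sum_{z\in Z_s}\pi_\alpha(a_j(s)|s,z)$. Then $\sum_j\sum_{s\in U_j}w_j(s)\le Nk$, so some $j$ has $\sum_{s\in U_j}w_j(s)\le Nk/t$. Every latent policy has $\pi(a_j(s)|s)\le w_j(s)$. With $f(s)=1-\pi(a_j(s)|s)$ on $U_j$ and $f=0$ elsewhere,
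$$\mathrm{Diff}(\pi,\pi_j)\ge\langle f,d_j\rangle-\langle f,d^\pi\rangle\ge d_j(U_j)-Bk/t-\tau.\qquad∎$$

## B Proofs for Main Theorems

### B.1 Proof of Theorem 1

Fix an integer $D\ge1$, and put $\eta=\epsilon/6$ and $\lambda=16D^2$. If $h>\eta/D$, then (1), which is proved independently in B.2, and (F1) give a bound $o(N)$ that is uniform over these $\gamma$. Assume from now on that $h\le\eta/D$. In particular, $\gamma\ge1/2$.

**The decoder.** Take $F$ from Lemma 8 and $F'$ from Lemma 9. Apply Lemma 7 with
$$R=\{(u,v):\mathrm{dist}_E(u,v)<D\},\qquad\rho=\mu,\qquad\rho'=\nu,\qquad\beta=\eta^2/C .$$
Let $F''$ consist of $F'$ and one shortest path for each pair in $R'$. By (F1),
$$|F''|/N\le o(N)+3N/D+13D\,\mathrm{RS}(2N,\beta/4)=3N/D+o(N).$$
Since $D$ is arbitrary, it remains to show that $F''$ is $(C,\epsilon)$-sufficient.

**Decomposing the flow.** Fix a covered $\pi_*$ and take $\pi$ satisfying (5). Write $d=d^\pi$ and $q=\gamma x^\pi$, so that $q(E\setminus F)\le\eta/\lambda$. By (3) and flow decomposition, $q$ is a nonnegative combination of simple cycles and simple paths. The paths starting at $s$ have total weight at most $h\mu(s)$. Those ending at $s$ have total weight at most $hd(s)$.

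Keep every path or cycle contained in $F$. Let $Q$ be one with $r\ge1$ edges outside $F$. Cut $Q$ into consecutive blocks of $2D^2$ edges, with at most one shorter final block, starting anywhere if $Q$ is a cycle. A block is *clean* if it has full length and lies in $F$, and *dirty* otherwise. At most $r+1\le2r$ blocks are dirty.

*Case 1: some block is clean.* Extend each maximal run of dirty blocks by the adjacent half of one neighbouring clean block. This gives at most $2r$ edge-disjoint pieces, of total length at most $6D^2r$. Each piece satisfies Lemma 9(ii), so we replace it by an $F'$-walk with the same endpoints. The replacements have total length at most $10D^2r$.

*Case 2: no block is clean.* Then $|Q|\le4D^2r$.

- If $Q$ is a cycle, delete it.
- If $Q$ is a path whose endpoints are at distance at least $D$, replace it by an $F'$-walk of length at most $6D^2r$, using Lemma 9(i).
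- Otherwise $Q$ runs from $u$ to $v$ with $(u,v)\in R$. Delete it, and add its weight divided by $h$ to $m(u,v)$, where $m$ starts at zero.

In every case, the edges removed and inserted number at most $16D^2r=\lambda r$. Summing with the weights of the decomposition, we obtain a flow $q_1$ on $F'$ with
$$\|q_1^+-q^+\|_1\le\lambda\,q(E\setminus F)\le\eta,\qquad q_1^+-q_1^-=h(\mu-d)-h(m^+-m^-).$$

**Restoring the deleted paths.** We have $m^+\le\mu$ and $m^-\le d$. Put $K=C/\eta$. By (4) and (5),
$$\sum_s\max\{d(s)-K\nu(s),0\}\le\mathrm{Diff}(\pi,\pi_*)+C/K\le2\eta .$$
Scaling down columns of $m$ thus gives $\tilde m\le m$ with $\tilde m^-\le K\nu$ and $|\tilde m|\ge|m|-2\eta$. The function $\tilde m/K$ is admissible. Apply Lemma 7 to it and multiply the result by $K$. This gives $m'$ on $R'$ with $m'^\pm\le m^\pm$ and
$$|m'|\ge|m|-2\eta-K\beta=|m|-3\eta .$$

Add to $q_1$ the chosen path for each $(u,v)\in R'$, with weight $hm'(u,v)$. This adds mass at most $hD\le\eta$. The resulting flow lies on $F''$ and satisfies Lemma 5 with $\delta_1=2\eta$ and $\delta_2=6\eta$. Some policy on $F''$ is therefore within $5\eta$ of $\pi$, and within $6\eta=\epsilon$ of $\pi_*$. ∎

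### B.2 Proof of Theorem 2

**Upper bound.** Put $K=6C/(\epsilon h)$ and $\beta=C/K^2=\epsilon^2h^2/(36C)$. Apply Lemma 7 with $R=E$ and $\rho=\rho'=\nu$, and add one outgoing edge per state. The size is at most $14\,\mathrm{RS}(2N,\beta/4)$.

Let a covered expert have visitation $d$ and flow $q=\gamma x^{\pi_*}$. Restrict $q$ to edges with both endpoints in $\{d\le K\nu\}$. By (3) and (4), this loses mass at most $2C/K$, and the restriction divided by $K$ is admissible. Lemma 7 gives a flow $q'$ on $R'$ with $q'^\pm\le q^\pm$ and
$$|q|-|q'|\le2C/K+K\beta=\epsilon h/2 .$$
Lemma 5 applies with $\delta_1=\epsilon h/2$ and $\delta_2=\epsilon$, and gives error at most $\epsilon$.

**Lower bound.** Take a bipartite graph with $n$ vertices per side, partitioned into $t=\mathrm{RS}(n,1/C)$ induced matchings $M_j$ of size at least $n/C$. The states are its vertices together with an initial state $s_0$, so $N=2n+1$. The actions are the vertices. Action $a$ leads to $a$ from $s_0$ and from the neighbours of $a$, and leads to $s_0$ from every other state. Put $\nu(s_0)=h$, and $\nu(s)=\gamma/(2n)$ elsewhere.

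Let $U_j$ be the vertex set of $M_j$, and let $a_j(s)$ be the partner of $s$ in $M_j$. Expert $j$ moves from $s_0$ to a uniform element of $U_j$ and then always plays $a_j(s)$. Its visitation is $h$ at $s_0$ and $\gamma/|U_j|$ on $U_j$. Thus $d_j\le C\nu$, so the expert is $C$-covered. Also $d_j(U_j)=\gamma$, and we may take $B=3\gamma C/2$.

Because $M_j$ is induced, any action other than $a_j(s)$ at $s\in U_j$ leaves $U_j$. On any trajectory, such actions occur at times that are at least $1$ and at least $2$ apart. We may therefore take $\tau=h(\gamma+\gamma^3+\cdots)=\gamma/(1+\gamma)$. For a sufficient decoder of size $k$, Lemma 10 gives
$$\frac{\gamma^2}4\ge\epsilon\ge\frac{\gamma^2}{1+\gamma}-\frac{3\gamma Ck}{2t}\ge\frac{\gamma^2}2-\frac{3\gamma Ck}{2t}.$$
Hence $k\ge\gamma t/(6C)$. ∎

### B.3 Proof of Theorem 3

**Part (a).** A decoder of size $1$ is a single policy. We need a visitation $d'$ with $\sum_s\min\{d(s),d'(s)\}\ge1/C$ for every covered $d$. This overlap is continuous and concave in $d'$, visitations form a compact convex set, and the covered ones form a closed subset. By the minimax theorem, it suffices to achieve the bound in expectation when $d$ is drawn from an arbitrary distribution on covered visitations.

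Take $d'=\mathbb E d$. On its support, put
$$r(s)=\nu(s)/d'(s),\qquad\theta=2/C\le2/3,\qquad b(s)=\min\{1,\theta\,r(s)^{-1/2}\}.$$
We have $b\ge\theta(3-r)/2$, because the right side is at most $1$ and is a tangent line of the convex function $\theta r^{-1/2}$. Hence $\sum_sd'(s)b(s)\ge\theta$.

The inequality $\min\{x,y\}\ge x-x^2/(4y)$ gives, pointwise,
$$\min\{d,d'\}\ge\min\{bd,d'\}\ge bd-\frac{\theta^2d^2}{4\nu}.$$
Summing and taking expectations, the overlap is at least $\theta-\theta^2C/4=1/C$.

**Part (b).** Put $\eta=(1-1/C-\epsilon)/(3C)$, and let $p$ be a large multiple of $C$. Choose $t=\lfloor e^{p\eta^2/C^2}\rfloor$ independent uniform maps $[p]\to[C]$. Let $v_1,\dots,v_t\in\{0,1\}^{[p]\times[C]}$ be the indicators of their graphs. Then $\langle v_j,v_j\rangle=p$. By Hoeffding's inequality and a union bound, we can fix the maps so that
$$|\langle v_i,v_j\rangle-p/C|\le\eta p/C\qquad(i\ne j).$$
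Let $v_0$ equal $p/C$ on $\{1\}\times[C]$ and $0$ elsewhere. Then $\langle v_0,v_j\rangle=p/C$ for all $j\ge1$.

The state space is $\mathbb Z_p^{[p]\times[C]}$, and action $i\in\{0,\dots,t\}$ adds $v_i$. Thus $N=p^{pC}$ and $|A|=N^{\Omega(1/\log\log N)}$. Let $\mu$ be uniform. The random policy then has uniform visitation $\nu$.

For $j\ge1$, define the *phase* $\psi_j(s)=\langle v_j,s\rangle/p\bmod1$. Action $j$ preserves it. Every other action advances it by an amount between $(1-\eta)/C$ and $(1+\eta)/C$, and action $0$ advances it by exactly $1/C$.

Expert $j$ plays $j$ when $\psi_j\in[0,1/C)$ and plays $0$ otherwise. Its action sequence depends only on which of $C$ intervals contains the initial phase, and every action sequence acts bijectively on states. So $d_j\le C/N$, and the expert is $C$-covered. From time $C-1$ onward, its phase is uniform on the multiples of $1/p$ in $[0,1/C)$. With $U_j=\{\psi_j<1/C-\eta\}$, this gives
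$$d_j(U_j)\ge\gamma^{C-1}(1-C\eta).$$

Now start any trajectory in $U_j$. After $\ell$ actions other than $j$, with $1\le\ell\le C-1$, the phase lies in $[(1-\eta)/C,1)$, so the state is outside $U_j$. The times at which an action other than $j$ is played in $U_j$ are therefore at least $C$ apart. Lemma 10 applies with $a_j(s)=j$, $B=C$ and $\tau=h/(1-\gamma^C)$.

As $\gamma\to1$, we have $\tau\to1/C$. So for all $\gamma$ above some $\gamma_0(C,\epsilon)$,
$$d_j(U_j)-\tau\ge1-1/C-2C\eta=\epsilon+C\eta .$$
A sufficient decoder must then have $k\ge\eta t\ge\eta|A|/2$. ∎

### B.4 Proof of Theorem 4

For the decoder, repeat the proof of (1) using the last assertion of Lemma 7. The size is at most $1+3/\beta^2$, where $\beta=\epsilon^2h^2/(36C)$.

Now fix a relabelling scheme of size at most $N/10^4$. The set $S_0=\{s:k_s>N/100\}$ has at most $N/100$ elements. For $s\notin S_0$, consider the family $\mathcal H_s$ of sets $\{a:\langle w,\phi(s,a)\rangle\ge\theta\}$. It has VC dimension at most $k_s+1$. By Sauer's lemma, for large $N$,
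$$|\mathcal H_s|\le(100e)^{N/100+1}\le e^{0.06N}.$$

A uniformly random $U\subseteq S$ is within Hamming distance $N/4$ of a given set with probability at most $e^{-N/8}$. By a union bound, we can fix $U$ with $|U\triangle H|>N/4$ for all $s\notin S_0$ and all $H\in\mathcal H_s$. Since $\emptyset$ and $S$ belong to these families, both $U$ and its complement have more than $N/4$ elements.

Call a distribution *flat* if all its probabilities are at most $8/N$. We claim that for each $s\notin S_0$ there are flat distributions $p_s$ on $U$ and $p_s'$ on $S\setminus U$ under which $\phi(s,\cdot)$ has the same mean.

Suppose not. The two sets of attainable means are nonempty, compact, convex and disjoint. So there are $w$ and $\theta$ with $\langle w,\cdot\rangle>\theta$ on the first and $\langle w,\cdot\rangle<\theta$ on the second. Let $H\in\mathcal H_s$ be the corresponding set. If $|U\setminus H|\ge N/8$, the uniform distribution on $U\setminus H$ is flat and violates the first inequality. Hence $|U\setminus H|<N/8$, and likewise $|H\setminus U|<N/8$. This contradicts the choice of $U$ and proves the claim.

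Let two experts play $p_s$ and $p_s'$, respectively, at states outside $S_0$, and let both play uniformly at states in $S_0$. The scheme outputs the same policy for both. Their visitations $d$ and $d'$ are flat, so both experts are $8$-covered and give $S_0$ mass at most $0.08$. Consequently,
$$d(U)-d'(U)\ge\gamma(1-0.08)-0.08\gamma=0.84\gamma .$$
The common output has error at least $0.42\gamma>\gamma/3$ on one of the two experts. ∎
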